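\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FNR}{\mathrm{FNR}}
\newcommand{\one}{\mathbf{1}}

\title{The Full FDR--FNR Tradeoff in Multiple Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the best tradeoff between the false discovery rate (FDR) and the false non-discovery rate (FNR) over all procedures, for $n$ independent observations of which $m$ are signals. Our lower and upper bounds agree up to universal constants for every $n$, every $m$, and every pair of mutually absolutely continuous null and signal distributions. For generalized Gaussian noise they give the optimal exponent at all signal strengths. Below the exact recovery boundary we also find the leading constant, and show that the Benjamini--Hochberg procedure attains it at all levels up to an explicit cutoff. Above the boundary the previously known formula fails, and a simple rule based on two order statistics improves on Benjamini--Hochberg by a power of $n$. This gain is lost if the FDR must also be controlled when there is one signal fewer.
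\end{abstract}

\section{Introduction}

A multiple testing procedure can err by rejecting nulls or by missing signals. The false discovery rate (FDR) measures the first kind of error. The false non-discovery rate (FNR), which is the expected fraction of signals missed, measures the second. The analogue of the Neyman--Pearson problem is to find the least FNR compatible with $\FDR\le q$.

Rabinovich, Ramdas, Jordan and Wainwright~\cite{RRJW} studied this problem for noise with tails of order $e^{-|x|^\gamma/\gamma}$ and $m=n^{1-\beta}$ signals of size $(\gamma r\log n)^{1/\gamma}$. Write
\begin{equation}\label{eq:D}
D(x):=\big(r^{1/\gamma}-x^{1/\gamma}\big)_+^{\gamma},\qquad x\ge0 .
\end{equation}
Their main theorem says that, for $\beta<r<1$, a threshold-based procedure with $\FDR\le n^{-\kappa}$ has $\FNR\gtrsim n^{-D(\beta+\kappa)}$. They also showed that the Benjamini--Hochberg (BH) procedure attains this rate. Three questions remain. Does the bound hold for all procedures? Does it persist for stronger signals? And what is the correct constant?

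Our main result is a finite-sample description of the tradeoff. We give an explicit function $J$ such that
\[
\frac{J(\lambda)}{90}\;\le\;\inf_{\I}\big\{\FNR(\I)+\lambda\,\FDR(\I)\big\}\;\le\;6J(\lambda)
\qquad\text{for all }\lambda>0,
\]
where the infimum is over all procedures. There is no condition on the sample size, the sparsity, the signal strength or the tails.

In the generalized Gaussian model, the least FNR subject to $\FDR\le n^{-\kappa}$ turns out to be $n^{-\Delta(\kappa)+o(1)}$ for every $r>0$, where
\begin{equation}\label{eq:Delta}
\Delta(\kappa):=\min_{0\le u\le\kappa}\Big\{D(\beta+\kappa-u)+\big[D(1-\beta+u)-1\big]_+\Big\}.
\end{equation}
This exponent changes form at
\begin{equation}\label{eq:rdagger}
r_\dagger:=\big(1+(1-\beta)^{1/\gamma}\big)^\gamma .
\end{equation}
For $r\le r_\dagger$ it equals $D(\beta+\kappa)$. For $r>r_\dagger$ it is strictly larger at every $\kappa\le r-\beta$, and BH is no longer rate-optimal. Finally, for log-concave noise and $\beta+\kappa<r<r_\dagger$, we find the least FNR up to a factor $1+o(1)$.

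All the lower bounds come from one change of measure. We remove a signal, and express both error rates under the law with $m-1$ signals. The FNR is recovered by putting the signal back in one block of nulls, and the FDR by putting it back in another. The freedom to choose the removed signal according to its value is what makes the bounds tight.

\subsection{Related work}

Arias-Castro and Chen~\cite{AC} found the consistency boundary $r=\beta$ for threshold-based procedures. The rates of~\cite{RRJW} were extended to further models in~\cite{RJW}, still for procedures that reject the largest observations. Abraham, Castillo and Roquain~\cite{ACR} removed this restriction for the combined risk $\FDR+\FNR$. They found its sharp limit at the consistency boundary, which further procedures have since been shown to attain~\cite{BCV,Ghosh}. They also found its minimax rate for large signals, over classes in which the number of signals is fixed only up to constant factors. That rate concerns one point of the tradeoff curve and has the same exponent as in~\cite{RRJW}. We treat the whole curve, with $m$ fixed as in~\cite{RRJW}.

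The closest finite-sample results concern Hamming loss. Butucea, Ndaoud, Stepanova and Tsybakov~\cite{BNST} compare the minimax risk for at most $m$ signals with that of coordinatewise rules. For exactly $m$ signals, Butucea, Mammen, Ndaoud and Tsybakov~\cite{BMNT} identify the Bayes rule, note that it is not coordinatewise, and show that selecting the top $m$ observations is optimal within a factor of two. Their proof compares each observation with the $m$-th largest of the others, and our procedure uses the same statistic. Their loss is additive and weights the two errors equally. Here the weights may differ by any factor, and the fact that the false discovery proportion cannot exceed one affects the exponent. The curve~\eqref{eq:rdagger} is the known boundary for exact support recovery; see Gao and Stoev~\cite{GS}.

Trading two kinds of error by comparing a candidate with its competitors goes back to Forney's erasure and list decoding~\cite{Forney}. A related gap rule is used in sequential testing with a known number of signals~\cite{SF}. For a fixed two-group mixture, Nie and Wu~\cite{NW} showed that the limiting tradeoff is the greatest convex minorant of the tradeoff for coordinatewise rules, so that randomization can beat BH. The constant in Theorem~\ref{thm:sharp} at fixed levels is a sparse counterpart of their phenomenon, in a regime where the FNR vanishes polynomially.

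Section~\ref{sec:setup} sets up the problem, Section~\ref{sec:main} states the results, and Section~\ref{sec:proofs} proves them. Section~\ref{sec:disc} discusses what remains open. Three technical lemmas are proved in the appendices.

\section{Problem formulation}\label{sec:setup}

\subsection{Multiple testing and error rates}

Let $1\le m<n$ and $N:=n-m$. We observe independent $X_1,\dots,X_n$, with law $P_1$ on an unknown set $S$ of $m$ signals and law $P_0$ on the $N$ nulls. A procedure is a possibly randomized map from the data to a rejection set $\I\subseteq[n]$. It may depend on $m$, $P_0$ and $P_1$. Its error rates are
\[
\FDR(\I):=\max_{|S|=m}\E_S\frac{|\I\setminus S|}{|\I|\vee1},\qquad
\FNR(\I):=\max_{|S|=m}\E_S\frac{|S\setminus\I|}{m}.
\]
The maxima are immaterial for procedures that treat the coordinates symmetrically. We write $\FDR^-(\I)$ for the first maximum taken over $|S|=m-1$ instead. The object of study is
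\[
\FNR^*(q):=\inf\{\FNR(\I):\FDR(\I)\le q\}.
\]

\subsection{Observation models}\label{sec:model}

Our finite-sample results are stated under the following assumption.
\begin{itemize}
\item[(M)] $P_0$ and $P_1$ have positive densities $f_0,f_1$ on $\R$, and $L:=f_1/f_0$ is nondecreasing.
\end{itemize}
Every mutually absolutely continuous pair can be put in this form. Indeed, let $G$ be the null distribution function of the likelihood ratio, and let $U$ be the corresponding probability integral transform, randomized at atoms. Then $U$ is uniform under $P_0$, and the likelihood ratio equals $G^{-1}(U)$ almost surely. Thus $U$ is sufficient and has a positive nondecreasing density under $P_1$. Mapping $(0,1)$ smoothly and increasingly onto $\R$ gives (M). By sufficiency, the attainable error rates are unchanged.

For asymptotic statements we use the \emph{generalized Gaussian model}: $f_0=f$ and $f_1=f(\cdot-\mu)$, where $f$ is a fixed density, positive almost everywhere, with
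\begin{equation}\label{eq:GG}
\log f(x)=-(1+o(1))\,|x|^\gamma/\gamma\quad\text{as }|x|\to\infty,\qquad\gamma\ge1 .
\end{equation}
This includes Gaussian, Laplace and Subbotin noise, and the basic example of~\cite{RRJW}, whose tails are exactly $\frac12e^{-|x|^\gamma/\gamma}$. If $f$ is log-concave, (M) holds without any transformation.

The model of~\cite{RRJW} constrains only the tail probabilities. Once all procedures are allowed, some further condition is necessary: noise supported on the rationals can satisfy such tail bounds, and an irrational shift is then recognized without error.

Throughout, $\Psi(t):=P_0(X\ge t)$ and $F(t):=P_1(X<t)$. In both models these functions are continuous and strictly monotone.

\subsection{BH and rank-calibrated procedures}

The BH procedure at level $q'$ finds the largest $k$ such that at least $k$ of the $p$-values $\Psi(X_i)$ are at most $q'k/n$, and rejects those hypotheses. With $n_0$ nulls, its FDR is at most $q'n_0/n$~\cite{BH}.

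Let $Z_i$ be the $m$-th largest of $\{X_j:j\ne i\}$. For a nondecreasing $g:\R\to[-\infty,\infty]$, define the \emph{rank-calibrated procedure} $\I_g$ by
\begin{equation}\label{eq:rule}
\I_g^0:=\{i:X_i\ge g(Z_i)\},\qquad
\I_g:=\begin{cases}\I_g^0&\text{if }|\I_g^0|\ge m/2,\\ \emptyset&\text{otherwise.}\end{cases}
\end{equation}
Each $Z_i$ is the $m$-th or the $(m+1)$-th largest observation. Since $X_i\ge X_j$ implies $Z_i\le Z_j$, the procedure rejects all observations above a data-dependent threshold in $[-\infty,\infty]$.

\section{Main results}\label{sec:main}

Theorems~\ref{thm:lower} and~\ref{thm:upper} are matching finite-sample bounds. Theorem~\ref{thm:exp} gives the exponent in the generalized Gaussian model, and Theorem~\ref{thm:sharp} gives the constant.

\subsection{The benchmark}

Let $\tau(\alpha)$ be the least type II error of a level-$\alpha$ test of $P_0$ against $P_1$ from one observation, with $\tau(\alpha)=0$ for $\alpha\ge1$. It is convex and nonincreasing, and under (M) it equals $F(\Psi^{-1}(\alpha))$. Put
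\begin{equation}\label{eq:H}
\varphi(x):=\tau\Big(\frac{xm}{N}\Big),\qquad
H(b):=\inf_{x\ge0}\{\varphi(x)+bx\}=\int\min\Big\{f_1,\frac{bN}{m}f_0\Big\}.
\end{equation}
Thus $\varphi(x)$ is the FNR of the fixed threshold that makes $xm$ false discoveries on average. For $a>0$ and $b\ge0$, let
\[
K(a,b):=\min\{b,\;aH(b/a)\}.
\]
This is a proxy for $a\,\FNR+b\,\FDR$ when one may either reject everything or use a fixed threshold. It is nondecreasing in each argument and homogeneous of degree one.

Next, put
\[
p_0(z):=1\wedge N\Psi(z),\qquad p_1(z):=1\wedge mF(z).
\]
These are the union bounds on the probabilities that some null exceeds $z$ and that some signal falls below $z$. Define $z_0,z_1$ by $p_0(z_0)=p_1(z_1)=\frac12$. The benchmark is $J(\lambda):=J_0+J_1+J_2$, where
\begin{equation}\label{eq:J}
J_k:=K\big(p_0(z_k),\lambda p_1(z_k)\big)\quad(k=0,1),\qquad
J_2:=\int_{z_0<z<z_1}K\big(Nf_0(z),\lambda mf_1(z)\big)\,dz .
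\end{equation}
If $z_0\ge z_1$, the nulls and signals overlap with constant probability, and $J(\lambda)$ lies between $K(1,\lambda)$ and $2K(1,\lambda)$. If $z_0<z_1$, it can be far smaller.

\subsection{Lower bound on any procedure}

\begin{thm}\label{thm:lower}
Assume (M), and let $1\le m<n$. Every procedure $\I$ has the following properties.
\begin{enumerate}
\item[(a)] For all $\lambda>0$, we have $\FNR(\I)+\lambda\FDR(\I)\ge J(\lambda)/90$.
\item[(b)] If $\FDR(\I)\le q$ with $q>0$, then for every $z$ such that $p_1(z)\ge50q$,
\begin{equation}\label{eq:lowerb}
\FNR(\I)\ge\frac{p_0(z)}{50}\;\varphi\Big(\frac{25q}{p_1(z)}\Big).
\end{equation}
\end{enumerate}
\end{thm}

The proof is in Section~\ref{sec:prooflower}. When some $z$ has $p_0(z)=p_1(z)=1$, part (b) reads $\FNR\ge\varphi(25q)/50$ for $q\le1/50$. This is a comparison with a fixed threshold of the kind proved in~\cite{RRJW}, now valid for all procedures.

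\subsection{A matching upper bound}

\begin{thm}\label{thm:upper}
Assume (M), and let $1\le m<n$. For every $\lambda>0$ there is an explicit nondecreasing $g$ such that $\FNR(\I_g)+\lambda\FDR(\I_g)\le6J(\lambda)$.
\end{thm}

Together, the two theorems determine the set of attainable error bounds up to a universal dilation.

\begin{cor}\label{cor:region}
Under (M), let $\Gamma(q):=\sup_{\lambda>0}\{J(\lambda)-\lambda q\}$. For every $q>0$,
\[
\tfrac1{90}\,\Gamma(90q)\le\FNR^*(q)\le6\,\Gamma(q/6).
\]
\end{cor}

Both statements are proved in Section~\ref{sec:proofupper}.

\subsection{Optimal rates in the generalized Gaussian model}

Let $n\to\infty$ with
\begin{equation}\label{eq:scaling}
m=n^{1-\beta+o(1)}\le n/2,\qquad \mu=\big(\gamma(r+o(1))\log n\big)^{1/\gamma},\qquad q=n^{-\kappa+o(1)},
\end{equation}
where $\beta\in[0,1)$, $r>0$, $\kappa\ge0$ and $\beta+\kappa>0$.

\begin{thm}\label{thm:exp}
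Assume \eqref{eq:GG}, \eqref{eq:scaling} and $q\le1/100$. Then
\[
\FNR^*(q)=n^{-\Delta(\kappa)+o(1)},
\]
with $\Delta$ as in~\eqref{eq:Delta}. A rank-calibrated procedure applied to the original observations attains this rate. Moreover:
\begin{enumerate}
\item[(a)] If $r\le r_\dagger$, then $\Delta(\kappa)=D(\beta+\kappa)$.
\item[(b)] If $r>r_\dagger$, then $u_*:=D(1)-(1-\beta)$ is positive, and
\[
\Delta(\kappa)=D(\beta+\kappa-\bar u)+D(1-\beta+\bar u)-1,
\]
where $\bar u$ is the point of $[0,\kappa\wedge u_*]$ nearest to $\beta+(\kappa-1)/2$. In this case $\Delta(\kappa)>D(\beta+\kappa)$ for all $\kappa<r-\beta+u_*$.
\end{enumerate}
\end{thm}

The proof is in Section~\ref{sec:proofexp}. For example, take Gaussian noise, $\beta=1/2$, $r=4$ and $q=1/n$. Then $D(\beta+\kappa)\approx0.60$, whereas $\Delta(\kappa)=1$.

To interpret~\eqref{eq:Delta}, consider the level to which the smallest signal falls with probability $n^{-u}$. When $Z_i$ is at that level, the procedure can afford a conditional FDR of $n^{-(\kappa-u)}$. This gives the first term. For a signal $i$, however, $Z_i$ reaches that level only if some null does, and the probability of this gives the second term. When $u>\kappa$, the procedure can afford to reject everything.

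\begin{cor}\label{cor:risk}
Assume \eqref{eq:GG}, with $m$ and $\mu$ as in \eqref{eq:scaling} and $r>\beta$. Then $\inf_\I\{\FDR(\I)+\FNR(\I)\}=n^{-\kappa^\circ+o(1)}$, where
\[
\kappa^\circ=\begin{cases}
\text{the solution of }\kappa=D(\beta+\kappa)&\text{if }r\le r_\dagger,\\
(r^{1/\gamma}-1)^\gamma&\text{if }r_\dagger<r\le2^\gamma,\\
2^{1-\gamma}r-1&\text{if }r>2^\gamma .
\end{cases}
\]
\end{cor}

The first case is the exponent of~\cite{RRJW,ACR}. In the other two, the exponent does not depend on the sparsity.

\subsection{Exact constants and the optimality of BH}

Suppose that $\beta+\kappa<r$ and $q\to q_\infty\in[0,1)$. Define
\[
\rho:=\Big(\frac{D(\beta+\kappa)}{\beta+\kappa}\Big)^{1-1/\gamma},\qquad
c_*:=\begin{cases}1&\text{if }q_\infty\le\rho,\\[2pt]
\big(\frac{q_\infty}{\rho}\big)^{\rho}\big(\frac{1-q_\infty}{1-\rho}\big)^{1-\rho}&\text{if }q_\infty>\rho.\end{cases}
\]

\begin{thm}\label{thm:sharp}
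Assume \eqref{eq:GG} and \eqref{eq:scaling}, with $f$ log-concave, $\beta+\kappa<r$ and $q\to q_\infty\in[0,1)$.
\begin{enumerate}
\item[(a)] If $r<r_\dagger$, then
\begin{equation}\label{eq:sharp}
\FNR^*(q)=(c_*+o(1))\,\varphi\Big(\frac q{1-q}\Big).
\end{equation}
\item[(b)] For every $r>\beta+\kappa$, the least FNR subject to $\FDR\vee\FDR^-\le q$ is given by the right side of~\eqref{eq:sharp}.
\item[(c)] BH at level $qn/(N+1)$ has $\FDR\vee\FDR^-\le q$ and $\FNR\le(1+o(1))\varphi(q/(1-q))$. It therefore attains the optimal constant in (a) and (b) whenever $q_\infty\le\rho$, and in particular whenever $q\to0$.
\end{enumerate}
\end{thm}

The proof is in Section~\ref{sec:proofsharp}. Since $r_\dagger>1$, the restriction in (a) is weaker than the restriction $r<1$ of~\cite{RRJW}. The right side of~\eqref{eq:sharp} is $n^{-D(\beta+\kappa)+o(1)}$. Hence, for $r>r_\dagger$, part (b) and Theorem~\ref{thm:exp} show that any procedure that controls the FDR for all numbers of signals loses a power of $n$ against $\FNR^*(q)$. This applies to BH and, for symmetric noise, to the Barber--Cand\`es procedure~\cite{AC,BC}.

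\paragraph{Linear sparsity.}
The prefactors in~\cite{RRJW} diverge when $m$ is proportional to $n$ and $\gamma>1$. The constants in Corollary~\ref{cor:region} are the same for all $m$. Theorems~\ref{thm:exp} and~\ref{thm:sharp} cover this regime for $\kappa>0$, with $\beta=0$ and $r_\dagger=2^\gamma$.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:prooflower}

Applying a uniformly random permutation to the data, and undoing it on the output, does not increase $\FDR$, $\FDR^-$ or $\FNR$. In all lower bounds we may therefore assume that $\I$ is permutation equivariant.

\paragraph{Removing one signal.}
Partition $[n]$ into sets $C,A,B$ with $|C|=m-1$ and $B\neq\emptyset$, so that $|A|+|B|=N+1$. Let $Q$ be the law under which the signal set is $C$. Write $L_i:=L(X_i)$, $h(v):=v/(1+v)$ and
\[
W:=\frac1{|B|}\sum_{i\in B\setminus\I}L_i,\qquad V:=\frac{|\I\cap B|}{m}.
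\]
Call $w:\R\times\R^{m-1}\to[0,1]$ a \emph{weight} if it is symmetric in its last $m-1$ arguments and $\sum_{j=1}^mw(x_j;x_{-j})\le1$ for all $x\in\R^m$. For $A\ne\emptyset$, a weight defines the variable
\begin{equation}\label{eq:Lambda}
\Lambda:=\frac m{|A|}\sum_{j\in A}L_j\,w(X_j;X_C).
\end{equation}

\begin{lem}\label{lem:remove}
For every weight and every $\lambda>0$,
\begin{equation}\label{eq:master}
\FNR(\I)+\lambda\FDR(\I)\;\ge\;\E_Q\big[W+\lambda\Lambda h(V)\big]\;\ge\;\E_Q\,k(\lambda\Lambda),
\end{equation}
where $k(0):=0$ and
\[
k(b):=\Big\{\frac{1+1/m}{H(b|B|/N)}+\frac1b\Big\}^{-1}.
\]
The same inequalities hold with $\FDR^-$ in place of $\FDR$ if we take $A=\emptyset$ and $\Lambda=1$.
\end{lem}

\begin{proof}
For $i\in B$, equivariance gives $\FNR=\P_{C\cup\{i\}}(i\notin\I)=\E_Q[L_i\one\{i\notin\I\}]$. Averaging over $i$ gives $\FNR=\E_QW$.

Next take $j\in A$ and $S=C\cup\{j\}$. As $|\I|\le m+|\I\setminus S|$, the false discovery proportion is at least $h(|\I\setminus S|/m)$. By the definition of a weight, and then by symmetry within $S$,
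\begin{align*}
\FDR&\ge\E_S\Big[h\Big(\frac{|\I\setminus S|}m\Big)\sum_{l\in S}w(X_l;X_{S\setminus\{l\}})\Big]
=m\,\E_S\Big[h\Big(\frac{|\I\setminus S|}m\Big)w(X_j;X_C)\Big]\\
&\ge m\,\E_Q\big[L_j\,w(X_j;X_C)\,h(V)\big].
\end{align*}
Averaging over $j$ gives $\FDR\ge\E_Q[\Lambda h(V)]$. Under $Q$ itself the false discovery proportion is at least $h(V)$, so $\FDR^-\ge\E_Qh(V)$. This proves the first inequality in both versions.

For $b>0$, put $U_b:=m^{-1}\sum_{i\in B}\min\{1,mL_i/(b|B|)\}$. Bounding each term according to whether $i\in\I$, and computing moments, we get
\begin{equation}\label{eq:U}
W/b+V\ge U_b,\qquad b\,\E_QU_b=H(b|B|/N),\qquad \mathrm{Var}_Q\,U_b\le\E_QU_b/m .
\end{equation}
Since $h$ is increasing and $1$-Lipschitz, $W+bh(V)\ge bh(U_b)$ for all $b$ simultaneously. By Cauchy--Schwarz,
\[
b\,\E_Qh(U_b)\ge\frac{b\,(\E_QU_b)^2}{\E_Q[U_b(1+U_b)]}\ge\frac{b\,\E_QU_b}{1+1/m+\E_QU_b}=k(b).
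\]
The variables $U_b$ depend only on $X_B$, which is independent of $\Lambda$. We may thus condition on $\Lambda$ and take $b=\lambda\Lambda$.
\end{proof}

\paragraph{Choosing the weights.}
The next lemma is proved in Appendix~\ref{app:weights}.

\begin{lem}\label{lem:weights}
For each $z\in\R$ there is a weight whose variable $\Lambda=\Lambda_z$ has the following properties.
\begin{enumerate}
\item[(a)] If $|A|\ge N/2$, then $\E_Q\big[\Lambda_z/(p_1(z)+p_0(z)\Lambda_z)\big]\ge1/5$.
\item[(b)] Along any sequence of problems with $mF(z)\to\infty$ and $|A|\Psi(z)\to\infty$, we have $\Lambda_z\to1$ in $Q$-probability.
\end{enumerate}
\end{lem}

Take $|A|=\lfloor(N+1)/2\rfloor$, so that $|A|$ and $|B|$ both lie in $[N/2,N]$. Write $\mathcal R:=\FNR(\I)+\lambda\FDR(\I)$. Since $H(b|B|/N)\ge H(b)/2$, we have $1/k(b)\le4/H(b)+1/b\le5/K(1,b)$. Hence, for every weight,
\begin{equation}\label{eq:five}
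\mathcal R\ge\tfrac15\,\E_QK(1,\lambda\Lambda).
\end{equation}

First use $\Lambda_z$, and let $\theta:=\Lambda_z/(p_1(z)+p_0(z)\Lambda_z)$. Then $\theta p_0(z)\le1$ and $\theta p_1(z)\le\Lambda_z$. Monotonicity and homogeneity give $K(1,\lambda\Lambda_z)\ge\theta K(p_0(z),\lambda p_1(z))$. By Lemma~\ref{lem:weights}(a),
\begin{equation}\label{eq:pointz}
\mathcal R\ge\tfrac1{25}K\big(p_0(z),\lambda p_1(z)\big)\qquad\text{for every }z.
\end{equation}

Next use $w(x;y)=\one\{x<\min_ly_l\}$, which removes the smallest signal. (An empty minimum is $+\infty$.) Let $Y:=\max_{j\in A}X_j$. The event $\{\min_{l\in C}X_l>z_1\}$ is independent of $Y$ and has probability at least $1/2$. On this event, $Y<z_1$ implies $\Lambda\ge mL(Y)/|A|$. At $z>z_0$, the density of $Y$ is $|A|f_0(z)(1-\Psi(z))^{|A|-1}\ge|A|f_0(z)/2$. Therefore
\[
\E_QK(1,\lambda\Lambda)\ge\frac14\int_{z_0<z<z_1}K\big(|A|f_0(z),\lambda mf_1(z)\big)\,dz\ge\frac{J_2}8 .
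\]
With \eqref{eq:five} and \eqref{eq:pointz}, this gives $J(\lambda)\le(25+25+40)\mathcal R$, which is part (a).

\paragraph{The constrained bound.}
Let $y:=25q/p_1(z)\le1/2$. Taking $\lambda=bp_0(z)/p_1(z)$ in~\eqref{eq:pointz} gives
\[
\FNR(\I)\ge\frac{p_0(z)}{25}\{K(1,b)-by\}\qquad\text{for all }b>0.
\]
We may assume $\varphi(y)>0$. Then $\varphi$ has a subgradient $-b_0<0$ at $y$, and $H(b_0)=\varphi(y)+b_0y$. If $H(b_0)\le b_0$, take $b=b_0$, and the expression in braces equals $\varphi(y)$. Otherwise take $b=H(b_0)>b_0$. Then $H(b)\ge b$, so the expression equals $b(1-y)\ge\varphi(y)/2$. This proves part (b).

\subsection{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:region}}\label{sec:proofupper}

Let $Y_0$ be the largest null observation and $Y_1$ the smallest signal observation. The following lemma does not use monotonicity of $L$.

\begin{lem}\label{lem:rank}
For every nondecreasing $g$,
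\[
\FNR(\I_g)\le2\,\E F(g(Y_0)),\qquad \FDR(\I_g)\le\E\Big[1\wedge\frac{2N}m\Psi(g(Y_1))\Big].
\]
\end{lem}

\begin{proof}
If $i$ is a signal, the $m$ largest of the other observations include a null, so $Z_i\le Y_0$. Thus $i\notin\I_g^0$ implies $X_i<g(Y_0)$, and independence gives $\FNR(\I^0_g)\le\E F(g(Y_0))$. The set $\I_g$ differs from $\I_g^0$ only when $\I_g^0$ misses more than half the signals. The number of misses therefore at most doubles.

If $i$ is a null, the other observations include all $m$ signals, so $Z_i\ge Y_1$. The false discovery proportion of $\I_g$ is thus at most $1\wedge\frac2m\#\{i\notin S:X_i\ge g(Y_1)\}$. Condition on $Y_1$ and apply Jensen's inequality.
\end{proof}

Put $\pi(t):=1\wedge(N/m)\Psi(t)$. For $b>0$, let $t(b)$ minimize $F(t)+b\pi(t)$ over $[-\infty,\infty]$. By the Neyman--Pearson lemma, the minimum is $K(1,b)$. The map $t(\cdot)$ is nondecreasing. Indeed, for $b<b'$, adding the two optimality inequalities gives $\pi(t(b'))\le\pi(t(b))$, and optimality of $t(b)$ then gives $F(t(b))\le F(t(b'))$.

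We take $g(z):=t(\lambda\omega(z))$ for a positive nondecreasing function $\omega$. With $a:=F\circ g$ and $d:=\pi\circ g$, we have
\begin{equation}\label{eq:ad}
a(z)+\lambda\omega(z)d(z)=K(1,\lambda\omega(z)).
\end{equation}
By Lemma~\ref{lem:rank}, it suffices to show that $\E a(Y_0)+\lambda\E d(Y_1)\le3J(\lambda)$.

\paragraph{Case 1: $z_0\ge z_1$.}
Take $\omega\equiv1$. The sum equals $K(1,\lambda)$. Each of $J_0,J_1$ is at least $K(\frac12,\frac\lambda2)$, so $K(1,\lambda)\le J(\lambda)$.

\paragraph{Case 2: $z_0<z_1$.}
Let $\omega_0:=2mF(z_0)$ and $\omega_1:=1/(2N\Psi(z_1))$. Then $\omega_0<1<\omega_1$, and
\[
K(1,\lambda\omega_0)=2J_0,\qquad K(1,\lambda\omega_1)/\omega_1=2J_1 .
\]
Set $\omega=\omega_0$ on $(-\infty,z_0]$ and $\omega=\omega_1$ on $[z_1,\infty)$. On $(z_0,z_1)$, let $\omega(z)$ be the point of $[\omega_0,\omega_1]$ nearest to $mL(z)/N$. We split both expectations over these three intervals and use~\eqref{eq:ad}.

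Since $\P(Y_1\le z_0)\le\omega_0$, the left interval contributes at most $2J_0$. Since $\P(Y_0\ge z_1)\le1/\omega_1$, the right interval contributes at most $2J_1$. The densities of $Y_0$ and $Y_1$ are at most $Nf_0$ and $mf_1$, so the middle interval contributes at most
\[
\int_{z_0}^{z_1}\{Nf_0(z)a(z)+\lambda mf_1(z)d(z)\}\,dz .
\]
Where $\omega=mL/N$, the integrand equals $K(Nf_0,\lambda mf_1)$. Where $mL/N<\omega_0$, it is at most $2J_0Nf_0$. Where $mL/N>\omega_1$, it is at most $2J_1mf_1$. Both $Nf_0$ and $mf_1$ have integral at most $1/2$ over $(z_0,z_1)$. The middle interval thus contributes at most $J_2+J_0+J_1$, and Theorem~\ref{thm:upper} follows.

\paragraph{Proof of Corollary~\ref{cor:region}.}
Theorem~\ref{thm:lower}(a) gives $\FNR^*(q)\ge J(\lambda)/90-\lambda q$ for all $\lambda>0$, which is the lower bound. Because procedures can be mixed, $\FNR^*$ is convex and nonincreasing. Let $-\lambda$ be a subgradient at $q$. Every procedure then satisfies $\FNR+\lambda\FDR\ge\FNR^*(q)+\lambda q$. If $\lambda>0$, Theorem~\ref{thm:upper} gives $\FNR^*(q)\le6J(\lambda)-\lambda q\le6\Gamma(q/6)$. If $\lambda=0$, rejecting everything shows that $\FNR^*(q)=0$, while $\Gamma\ge0$.

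\subsection{Proofs of Theorem~\ref{thm:exp} and Corollary~\ref{cor:risk}}\label{sec:proofexp}

The function $D$ is continuous and convex on $[0,\infty)$. It is strictly decreasing on $[0,r]$, where $D(D(x))=x$. Each of the inequalities $D(1)>1-\beta$ and $D(1-\beta)>1$ is equivalent to $r>r_\dagger$. The next lemma is proved in Appendix~\ref{app:tails}; in it, $F$ and $\Psi$ refer to the original observations.

\begin{lem}\label{lem:tails}
Assume \eqref{eq:GG} and \eqref{eq:scaling}. Let $\alpha_n=n^{-x+o(1)}\in(0,1)$ with $x\ge0$. Then $F(\Psi^{-1}(\alpha_n))$ and $\Psi(F^{-1}(\alpha_n))$ are at most $n^{-D(x)+o(1)}$. If $x>0$, then $\tau(\alpha_n)=n^{-D(x)+o(1)}$.
\end{lem}

\paragraph{Lower bound.}
Transform the data so that (M) holds. This does not change $\tau$. Fix $u\in[0,\kappa)\cup\{0\}$, and choose $z$ with $p_1(z)=n^{-u}/2$. Then $p_1(z)\ge50q$ for large $n$.

With $\alpha_n:=\Psi(z)$, we have $\tau(\alpha_n)=n^{-(1-\beta+u)+o(1)}$. If $x>D(1-\beta+u)$, then $D(x)<1-\beta+u$. Lemma~\ref{lem:tails} then gives $\tau(n^{-x})>\tau(\alpha_n)$, and so $\alpha_n>n^{-x}$, for large $n$. It follows that
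\[
p_0(z)\ge n^{-[D(1-\beta+u)-1]_++o(1)}.
\]
Since $\beta+\kappa-u>0$, the lemma also gives $\varphi(25q/p_1(z))=n^{-D(\beta+\kappa-u)+o(1)}$. Insert both estimates in~\eqref{eq:lowerb} and optimize over $u$. The endpoint $u=\kappa$ is covered by continuity.

\paragraph{Upper bound.}
We now work with the original observations. Let $c\in(0,1)$ solve $c\log(e/c)=q$, so that $c=n^{-\kappa+o(1)}$. Define the nondecreasing function
\[
g(z):=\begin{cases}-\infty&\text{if }p_1(z)\le c,\\ \Psi^{-1}\Big(\dfrac{cm}{2Np_1(z)}\Big)&\text{otherwise.}\end{cases}
\]
A union bound gives $\P(p_1(Y_1)\le v)\le v$ for $v\in[0,1]$. Hence Lemma~\ref{lem:rank} yields
\[
\FDR(\I_g)\le\E\Big[1\wedge\frac c{p_1(Y_1)}\Big]\le\int_0^1\Big(1\wedge\frac cv\Big)dv=q .
\]
For the FNR, note that $F(g(Y_0))=0$ unless $p_1(Y_0)>c$. Splitting over the events $\{e^{-j-1}<p_1(Y_0)\le e^{-j}\}$ gives
\[
\FNR(\I_g)\le2\sum_{0\le j\le\log(1/c)}\Big[1\wedge N\Psi\Big(F^{-1}\Big(\frac{e^{-j-1}}m\Big)\Big)\Big]\,F\Big(\Psi^{-1}\Big(\frac{ce^jm}{2N}\Big)\Big).
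\]
There are $O(\log n)$ terms. Let $j_n$ index the largest. Every subsequence has a further subsequence along which $j_n/\log n\to u\in[0,\kappa]$. Along it, Lemma~\ref{lem:tails} bounds the largest term by
\[
n^{-[D(1-\beta+u)-1]_+-D(\beta+\kappa-u)+o(1)}\le n^{-\Delta(\kappa)+o(1)}.
\]
This proves the upper bound.

\paragraph{Evaluation of the exponent.}
If $r\le r_\dagger$, the second term in~\eqref{eq:Delta} vanishes, and the first is minimized at $u=0$. This gives (a).

If $r>r_\dagger$, the second term vanishes exactly when $u\ge u_*$. The first term is nondecreasing in $u$, so we may restrict to $u\le\kappa\wedge u_*$. There the objective is $D(\beta+\kappa-u)+D(1-\beta+u)-1$. This function is convex and symmetric about $\beta+(\kappa-1)/2$, which gives the formula in (b). When $\kappa\le r-\beta$, the objective exceeds $D(\beta+\kappa)$ at $u=0$ because $D(1-\beta)>1$, and at $u>0$ because $D(\beta+\kappa-u)>D(\beta+\kappa)$. When $r-\beta<\kappa<r-\beta+u_*$, the two terms in~\eqref{eq:Delta} cannot both vanish, so $\Delta(\kappa)>0=D(\beta+\kappa)$.

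\paragraph{Proof of Corollary~\ref{cor:risk}.}
The function $\Delta$ is continuous and nonincreasing with $\Delta(0)>0$. It therefore has a unique fixed point $\kappa^\circ>0$. Apply Theorem~\ref{thm:exp} with $q=n^{-\kappa^\circ}$. Every procedure has either $\FDR>q$ or $\FNR\ge n^{-\kappa^\circ+o(1)}$, and $\I_g$ gives the matching upper bound.

It remains to identify $\kappa^\circ$ when $r>r_\dagger$. If $r\le2^\gamma$, then $D(1)\le1$, so $u_*\le\beta$. At $\kappa=D(1)$ we have $\beta+(\kappa-1)/2=(\beta+u_*)/2\ge u_*$ and $\kappa\ge u_*$. Hence $\bar u=u_*$ and $\Delta(\kappa)=D(1)=\kappa$. If $r>2^\gamma$, put $x:=2^{-\gamma}r>1$, so that $x=D(x)\le D(1)$. At $\kappa=2x-1$, the point $\beta+x-1$ lies in $[0,\kappa\wedge u_*]$. It thus equals $\bar u$, and $\Delta(\kappa)=2D(x)-1=\kappa$.

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{sec:proofsharp}

We need the local behavior of $\varphi$, which is established in Appendix~\ref{app:tails}.

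\begin{lem}\label{lem:regular}
Under the assumptions of Theorem~\ref{thm:sharp}, let $x_n=n^{-\kappa+o(1)}$ and $c_n\to c\in(0,\infty)$. Then $-x_n\varphi'(x_n)/\varphi(x_n)\to\rho$ and $\varphi(c_nx_n)/\varphi(x_n)\to c^{-\rho}$.
\end{lem}

\subsubsection{Achievability}

There are at most $N+1$ nulls when there are $m$ or $m-1$ signals, so the FDR claim in (c) follows from~\cite{BH}. Fix $\varepsilon\in(0,1)$, and put
\[
j:=\Big\lfloor\frac{(1-\varepsilon)m}{1-q}\Big\rfloor,\qquad\alpha:=\frac{qj}{N+1}.
\]
If at least $j$ of the $p$-values are at most $\alpha$, then BH rejects all of these. Their number is a sum of independent indicators. Since $\tau(\alpha)\to0$, its mean is
\[
N\alpha+m(1-\tau(\alpha))=qj+m-o(m)\ge j+(\varepsilon-o(1))m,
\]
and this mean is $O(m)$. By the Chernoff bound, the number is less than $j$ with probability at most $e^{-\delta m}$, for some $\delta>0$ and all large $n$. So BH satisfies
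\[
\FNR\le\tau(\alpha)+e^{-\delta m}=\big((1-\varepsilon)^{-\rho}+o(1)\big)\,\varphi\Big(\frac q{1-q}\Big).
\]
Here we used Lemma~\ref{lem:regular}, and the fact that $\varphi(q/(1-q))$ is only polynomially small. Letting $\varepsilon\downarrow0$ proves (c).

If $q_\infty>\rho$, use the procedure in (c) with target $\rho$ with probability $(1-q)/(1-\rho)$, and otherwise reject everything. This mixture has $\FDR\vee\FDR^-\le q$. By Lemma~\ref{lem:regular}, its FNR is at most
\[
(1+o(1))\,\frac{1-q}{1-\rho}\,\varphi\Big(\frac\rho{1-\rho}\Big)=(c_*+o(1))\,\varphi\Big(\frac q{1-q}\Big).
\]
This completes the upper bounds in (a) and (b).

\subsubsection{Lower bounds}

For (a), the condition $r<r_\dagger$ means that $D(1)<1-\beta$. Choose $y\in(0,1)\setminus\{r\}$ with $D(y)<1-\beta$. Put $z:=(\gamma y\log n)^{1/\gamma}$ and $|A|:=\lceil N/\log n\rceil$. By~\eqref{eq:GG}, both $mF(z)=n^{1-\beta-D(y)+o(1)}$ and $|A|\Psi(z)=n^{1-y+o(1)}$ tend to infinity. We use $\Lambda=\Lambda_z$ from Lemma~\ref{lem:weights}. For (b), we use the version of Lemma~\ref{lem:remove} with $A=\emptyset$ and $\Lambda=1$.

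In both settings $|B|/N\to1$, $\Lambda\to1$ in $Q$-probability, and
\begin{equation}\label{eq:both}
\FNR(\I)+\lambda q\ge\E_Q[W+\lambda\Lambda h(V)]\ge\E_Qk(\lambda\Lambda).
\end{equation}
We also use the inequalities $(1\wedge c)H(b)\le H(cb)\le(1\vee c)H(b)$, which follow from~\eqref{eq:H}.

\paragraph{Case 1: $q_\infty=0$.}
Take $\lambda:=-\varphi'(q)$. By convexity and Lemma~\ref{lem:regular}, $H(\lambda)=\varphi(q)+\lambda q$ and $\lambda q=(\rho+o(1))\varphi(q)$. In particular $H(\lambda)/\lambda=O(q)\to0$. Since $m\to\infty$, it follows that $k(\lambda\Lambda)/H(\lambda)\to1$ in probability. As $k\ge0$, inequality~\eqref{eq:both} gives
\[
\FNR(\I)\ge(1-o(1))(\varphi(q)+\lambda q)-\lambda q=(1-o(1))\varphi(q).
\]
This is the claim, because $\varphi(q)\sim\varphi(q/(1-q))$.

\paragraph{Case 2: $q_\infty>0$.}
Now $\kappa=0$. For fixed $x>0$, let $b:=-\varphi'(x)$. By Lemma~\ref{lem:regular} and~\eqref{eq:U}, $b/\varphi(1)\to\rho x^{-\rho-1}$, and $U_b\to x(1+1/\rho)$ in probability. Since $W\ge b(U_b-V)_+$, we obtain
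\begin{equation}\label{eq:tangent}
\frac W{\varphi(1)}\ge\ell_x(V)-o_Q(1),\qquad\text{where }\ell_x(v):=\rho x^{-\rho-1}\big(x(1+1/\rho)-v\big)_+ .
\end{equation}
The remainder is uniform in the value of $V$. The function $\ell_x$ is the positive part of the tangent to $v^{-\rho}$ at $x$, so $\sup_x\ell_x(v)=v^{-\rho}$ on $[0,\infty]$.

Fix $s,\varepsilon>0$, and let $\Theta(s):=\inf_{v>0}\{v^{-\rho}+sh(v)\}$. By compactness of $[0,\infty]$, there are finitely many points $x_i$ such that $\max_i\ell_{x_i}(v)+sh(v)>\Theta(s)-\varepsilon$ for all $v$. Apply~\eqref{eq:tangent} at these points, and take $\lambda=s\varphi(1)$ in~\eqref{eq:both}. The middle integrand, divided by $\varphi(1)$, is nonnegative and at least $\Theta(s)-\varepsilon-o_Q(1)$. Therefore
\begin{equation}\label{eq:dual}
\liminf\frac{\FNR(\I)}{\varphi(1)}\ge\Theta(s)-sq_\infty=\inf_{0<y<1}\{\chi(y)+s(y-q_\infty)\},
\end{equation}
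where we substituted $y=h(v)$ and wrote $\chi(y):=((1-y)/y)^\rho$.

We have $\chi'/\chi=-\rho/(y(1-y))$, and $\chi''$ has the sign of $1+\rho-2y$. So $\chi$ is convex up to $1\wedge\frac{1+\rho}2$ and concave afterwards. The point $y_0:=q_\infty\wedge\rho$ lies in the convex part. The tangent at $y_0$ takes the value $\chi(y_0)(1-\rho/y_0)\le0=\chi(1)$ at $y=1$. It thus lies below $\chi$ on the convex part and at both ends of the concave part, and hence everywhere.

With $s=-\chi'(y_0)$, the right side of~\eqref{eq:dual} is the value of this tangent at $q_\infty$. This value is $\chi(q_\infty)$ if $q_\infty\le\rho$, and $\chi(\rho)(1-q_\infty)/(1-\rho)$ otherwise. In both cases it equals $c_*\chi(q_\infty)$. Since $\varphi(q/(1-q))/\varphi(1)\to\chi(q_\infty)$, the proof is complete.

\section{Discussion}\label{sec:disc}

The form of the optimal tradeoff depends on whether the smallest signal typically falls below the largest null. If it does, no procedure improves by more than constants on fixed thresholds and trivial rules, and in the setting of Theorem~\ref{thm:sharp} BH is optimal to first order at small levels. If it does not, knowledge of $m$ is worth a power of $n$. Theorem~\ref{thm:sharp}(b) shows that this knowledge must be exact, so it is also an optimality guarantee for BH at all signal strengths when $m$ is unknown.

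\subsection*{Future work}

For $r\ge r_\dagger$ and known $m$, we have the tradeoff only up to the universal constants of Corollary~\ref{cor:region}; the leading constant remains open. The optimal functions $g$ depend on the signal distribution, and it would be useful to estimate them from the data. Finally, Lemma~\ref{lem:remove} relies on independence between the two blocks of nulls, and we do not know how far this can be relaxed.

\appendix

\section{Proof of Lemma~\ref{lem:weights}}\label{app:weights}

Let $\psi(x):=1\wedge(L(z)/L(x))$ and $w(x;y):=\psi(x)/(1+\sum_l\psi(y_l))$. Since $0<\psi\le1$, we have $w(x_j;x_{-j})\le\psi(x_j)/\sum_{l=1}^m\psi(x_l)$, so $w$ is a weight. Put
\[
\eta:=\int\psi f_1=\int(L\wedge L(z))f_0 .
\]
Monotonicity of $L$ gives $\eta\ge F(z)$ and $\eta\ge L(z)\Psi(z)$. We can write $\Lambda_z=M\xi/(1+T)$, where
\[
M:=m\eta,\qquad\xi:=\frac1{|A|\eta}\sum_{j\in A}(L_j\wedge L(z)),\qquad T:=\sum_{l\in C}\psi(X_l).
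\]
Under $Q$, the variables $\xi$ and $T$ are independent, and
\[
\E\xi=1,\qquad\mathrm{Var}\,\xi\le\frac{L(z)}{|A|\eta}\le\frac1{|A|\Psi(z)},\qquad\E T=\frac{m-1}mM,\qquad\mathrm{Var}\,T\le M .
\]
Since $M\ge mF(z)$, Chebyshev's inequality gives (b).

For (a), abbreviate $p_k=p_k(z)$ and put $R:=p_1(1+T)/M+p_0\xi$. Then $\Lambda_z/(p_1+p_0\Lambda_z)=\xi/R$, and Cauchy--Schwarz gives $\E[\xi/R]\ge1/\E[\xi R]$. Finally,
\[
\E[\xi R]\le\frac{p_1}M+p_1+p_0+\frac{p_0}{|A|\Psi(z)}\le1+1+1+2=5 .
\]

\section{Proofs of Lemmas~\ref{lem:tails} and~\ref{lem:regular}}\label{app:tails}

\paragraph{Proof of Lemma~\ref{lem:tails}.}
By integrating~\eqref{eq:GG}, both tails of the noise at distance $t$ are $\exp\{-(1+o(1))t^\gamma/\gamma\}$. Let $t_y:=(\gamma y\log n)^{1/\gamma}$ for fixed $y>0$. Then $\Psi(t_y)=n^{-y+o(1)}$ and $F(t_y)\le n^{-D(y)+o(1)}$.

If $y>x$, then $\Psi^{-1}(\alpha_n)\le t_y$ for large $n$. Letting $y\downarrow x$ gives the bound on $F(\Psi^{-1}(\alpha_n))$, and hence the upper bound on $\tau(\alpha_n)$. The reflection $X\mapsto\mu-X$ exchanges the hypotheses and preserves~\eqref{eq:GG}. It gives the bound on $\Psi(F^{-1}(\alpha_n))$.

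For the lower bound, take $0<y<x\wedge r$. Uniformly on $[t_y,t_y+1]$, we have $f_0=n^{-y+o(1)}$ and $f_1=n^{-D(y)+o(1)}$. A test function of level $\alpha_n$ therefore has Lebesgue integral $o(1)$ over this interval. Its type II error is then at least $n^{-D(y)+o(1)}$. Let $y\uparrow x\wedge r$.

\paragraph{Proof of Lemma~\ref{lem:regular}.}
The tails of a log-concave density are log-concave, so $-\log\Psi$ is convex. It is asymptotic to $t^\gamma/\gamma$. Its derivative at $t$ lies between its difference quotients over $[(1-\varepsilon)t,t]$ and $[t,(1+\varepsilon)t]$. Letting $t\to\infty$ and then $\varepsilon\downarrow0$ gives $f(t)/\Psi(t)\sim t^{\gamma-1}$. The same argument for the left tail gives $f_1(t)/F(t)\sim(\mu-t)^{\gamma-1}$ as $\mu-t\to\infty$.

Let $t:=\Psi^{-1}(x_nm/N)$. Then $t\sim(\gamma(\beta+\kappa)\log n)^{1/\gamma}$ and $\mu-t\sim(\gamma D(\beta+\kappa)\log n)^{1/\gamma}$. Hence
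\[
-\frac{x_n\varphi'(x_n)}{\varphi(x_n)}=\frac{f_1(t)/F(t)}{f(t)/\Psi(t)}\longrightarrow\rho .
\]
This holds for every sequence $x_n=n^{-\kappa+o(1)}$. The second claim follows from the mean value theorem applied to $s\mapsto\log\varphi(e^s)$.

\begin{thebibliography}{99}

\bibitem{ACR} K. Abraham, I. Castillo and \'E. Roquain. Sharp multiple testing boundary for sparse sequences. \emph{Ann. Statist.} 52:1564--1591, 2024.

\bibitem{AC} E. Arias-Castro and S. Chen. Distribution-free multiple testing. \emph{Electron. J. Stat.} 11, 2017.

\bibitem{BCV} S. Banerjee, I. Castillo and F. Villers. Multiple testing with the horseshoe. arXiv:2606.30375, 2026.

\bibitem{BC} R. F. Barber and E. J. Cand\`es. Controlling the false discovery rate via knockoffs. \emph{Ann. Statist.} 43, 2015.

\bibitem{BH} Y. Benjamini and Y. Hochberg. Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. R. Stat. Soc. B} 57, 1995.

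\bibitem{BMNT} C. Butucea, E. Mammen, M. Ndaoud and A. B. Tsybakov. Variable selection, monotone likelihood ratio and group sparsity. \emph{Ann. Statist.} 51, 2023. arXiv:2112.15042.

\bibitem{BNST} C. Butucea, M. Ndaoud, N. A. Stepanova and A. B. Tsybakov. Variable selection with Hamming loss. \emph{Ann. Statist.} 46, 2018.

\bibitem{Forney} G. D. Forney. Exponential error bounds for erasure, list, and decision feedback schemes. \emph{IEEE Trans. Inform. Theory} 14, 1968.

\bibitem{GS} Z. Gao and S. Stoev. Fundamental limits of exact support recovery in high dimensions. \emph{Bernoulli} 26, 2020. arXiv:1811.05124.

\bibitem{Ghosh} P. Ghosh. Sharp asymptotic minimaxity of the Gavrilov--Benjamini--Sarkar step-down testing procedure in sparse Gaussian sequence models. arXiv:2607.05893, 2026.

\bibitem{NW} Y. Nie and Y. Wu. Large-scale multiple testing: fundamental limits of false discovery rate control and compound oracle. arXiv:2302.06809, 2023.

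\bibitem{RJW} M. Rabinovich, M. I. Jordan and M. J. Wainwright. Lower bounds in multiple testing: a framework based on derandomized proxies. arXiv:2005.03725, 2020.

\bibitem{RRJW} M. Rabinovich, A. Ramdas, M. I. Jordan and M. J. Wainwright. Optimal rates and tradeoffs in multiple testing. \emph{Statist. Sinica} 30, 2020. arXiv:1705.05391.

\bibitem{SF} Y. Song and G. Fellouris. Asymptotically optimal, sequential, multiple testing procedures with prior information on the number of signals. \emph{Electron. J. Stat.} 11, 2017.

\end{thebibliography}

\end{document}
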